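# SCAD-Ridge estimators with an arbitrary convex loss: the trade-off between moments, sparsity and dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study SCAD-Ridge estimation of $s$ nonzero coefficients among $p$ from $n$ observations. The loss is convex, but need not be differentiable or of regression form. Near the target, we assume that the population risk is smooth and strongly convex, and that the score has $q>2$ bounded moments in every direction. Put
$$\lambda_*=\sqrt{\frac{\log n}{n}}+\Big(\frac sn\Big)^{1-1/q}+\frac{(np)^{1/q}}{n}.$$
Suppose that the penalty level tends to zero, dominates $\lambda_*\log^2n$ and the ridge bias, and is dominated by the signal. Then, with probability tending to one, the oracle ridge estimators are the only stationary points and the only minimizers in any ball of fixed radius around the target. Their nondegenerate linear contrasts are asymptotically normal when $s\log^3n\le n^{(q-2)/(2q-2)}$. Over this class of losses the sparsity exponent cannot be increased, and for $p\ge n$ every term of $\lambda_*$ is necessary. We give applications to the hinge, Huber and quantile losses.

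**Keywords:** Bahadur representation; Finite moments; Non-smooth loss; Oracle property; SCAD-Ridge penalization.

**AMS Classification:** 62F12, 62J07, 62E20.

## 1. Introduction

Penalization is the usual way to select variables when they outnumber the observations. Fan and Li (2001) [9] introduced the smoothly clipped absolute deviation (SCAD) penalty and proved its oracle property: the estimator behaves as if the relevant variables were known. Fan and Peng (2004) [10] let the number of parameters grow, and Kwon and Kim (2012) [16] let it exceed the sample size. Since the elastic net of Zou and Hastie (2005) [23], a ridge term has often been added to handle correlated predictors. Huang et al. (2016) [15] did so for the minimax concave penalty, and Dong, Song and Amin (2018) [6] for the SCAD-penalized likelihood.

The analysis in [6] treats polynomially many parameters under finite moment conditions. It needs three derivatives of the log-likelihood and fewer than $n^{1/5}$ nonzero coefficients. It also needs a positive definite sample Hessian, which no generalized linear model has when $p>n$. That paper ends by asking for an extension to non-smooth losses, and names the hinge and Huber losses.

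Such losses have mostly been treated one at a time. For quantile regression, Wang, Wu and Li (2012) [20] showed that the oracle estimator is a local solution when the signal dominates $\max(s,\sqrt{\log p})/\sqrt n$. Fan, Xue and Zou (2014) [11] computed it at signal strength $\sqrt{s\log p/n}$. Tan, Wang and Zhou (2022) [19] reached $\sqrt{\log p/n}$ by smoothing the loss. Zhang et al. (2016) [22] studied the hinge loss. The general uniqueness theorem of Loh and Wainwright (2017) [17] assumes a differentiable loss, restricted strong convexity of the sample loss and an $L_1$ side constraint.

Non-smoothness also weakens the known results for the oracle estimator itself. He and Shao (2000) [14] prove asymptotic normality for regression with a discontinuous score when $s^3=o(n)$, up to logarithms. He et al. (2023) [13] reach $s^{8/3}=o(n)$ for smoothed quantile regression with sub-Gaussian covariates.

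We answer the question of [6] for convex losses with a regular population risk and $q>2$ score moments. We determine, up to logarithms, the smallest penalty level that gives the oracle property throughout this class. We also determine the critical sparsity exponent for normality, which is $(q-2)/(2q-2)$. It exceeds $1/3$ for $q>4$, exceeds $3/8$ for $q>5$, and tends to $1/2$. The estimator uses the original loss, and no curvature is assumed for the sample loss.

The main difficulty is to control the score at the oracle estimator, since a bound uniform over a neighbourhood is too large. We connect the target to the estimator by a chain of randomly perturbed estimators with decreasing perturbations. Each has an explicit density, which shows that it depends only weakly on most observations. A smaller perturbation increases this dependence but shortens the link, and the two effects cancel.

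Several ideas are borrowed. Objective perturbation and its density come from differential privacy (Chaudhuri et al. (2011) [4]), as does the passage from weak dependence to concentration (Dwork et al. (2015) [7]). Related multiscale arguments appear in Asadi et al. (2018) [1] and Feldman and Vondrák (2019) [12]. Our curvature bound uses truncation in the manner of Mendelson (2015) [18], and the analysis of the algorithm follows Zhang (2010) [21].

Section 2 defines the estimator. Section 3 states the conditions and results, Section 4 gives examples, and Section 5 discusses the limitations. The lemmas are in Appendix A and the theorems are proved in Appendix B.

## 2. The model of SCAD-Ridge penalization for a convex loss

Let $Z_1,\dots,Z_n$ be independent copies of $Z$. The model may change with $n$. Let $f_0(\theta,z)$ be a measurable loss, finite and convex in $\theta\in\mathbb R^p$, such as a convex negative log-likelihood. For $\gamma\ge0$ put
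$$f(\theta,z)=f_0(\theta,z)+\frac\gamma2|\theta|^2,\qquad F_n(\theta)=\frac1n\sum_{i=1}^nf(\theta,Z_i),\qquad F(\theta)=Ef(\theta,Z),$$
where $|\cdot|$ is the Euclidean norm. The SCAD-Ridge estimator minimizes
$$Q_n(\theta)=F_n(\theta)+\sum_{j=1}^pJ_\lambda(|\theta_j|).\tag{2.1}$$
Here $J_\lambda(0)=0$ and $J'_\lambda(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$, with $\lambda>0$ and $a>2$ fixed.

One step of the local linear approximation (LLA) of Zou and Li (2008) [24] replaces $\theta$ by a minimizer of the convex function
$$y\mapsto F_n(y)+\sum_{j=1}^pJ_\lambda'(|\theta_j|)\,|y_j|.\tag{2.2}$$
We call $\theta$ *stationary* if it minimizes (2.2) itself. This is the Karush–Kuhn–Tucker condition, and every local minimizer of $Q_n$ satisfies it.

Let $S$ be the set of the $s\ge1$ relevant coordinates, and $\mathbb R^S$ the space of vectors supported on $S$. The target $\theta^*$ minimizes $F$ over $\mathbb R^S$. The *oracle ridge estimators* minimize $F_n$ over $\mathbb R^S$. They form a set $\mathcal O$, which is a single point when $\gamma>0$.

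We write $B(t)=\{\theta:|\theta-\theta^*|<t\}$, and let $g(\theta,z)$ be a measurable subgradient of $f(\cdot,z)$, called the score.

## 3. The asymptotic properties of the estimator

### 3.1. Regularity conditions.

Fix $q>2$, $K\ge1$ and $r\in(0,1]$. Write
$$\ell=\log n,\qquad \zeta=\frac{q-2}{2q-2},\qquad \omega=\Big(\frac{s\ell}{n}\Big)^{1-1/q},\qquad \kappa=\|\nabla F(\theta^*)\|_\infty,$$
$$\lambda_0=\sqrt{\frac\ell n}+\ell\omega+\frac{\ell(np)^{1/q}}{n}+\kappa .$$

$(C_1)$. On $B(4r)$ the risk $F$ is finite and twice differentiable, $K^{-1}I\preceq\nabla^2F\preceq KI$, and $\nabla^2F$ is $K$-Lipschitz in operator norm.

$(C_2)$. $E|u^Tg(\theta,Z)|^q\le K^q$ for every $\theta\in B(4r)$ and every unit vector $u$.

$(C_3)$. $\lambda\to0$, $\lambda_0=o(\lambda)$ and $\lambda=o(\min_{j\in S}|\theta_j^*|)$.

Condition $(C_1)$ concerns only the population risk, and the ridge term may supply its curvature. No relation between $a$ and $K$ is needed. Condition $(C_2)$ involves no supremum inside the expectation. It does concern all directions, whereas [6] bounds coordinates, so neither set of assumptions contains the other.

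The quantity $\kappa$ measures the ridge bias. Suppose that $(C_1)$ and $(C_2)$ hold for $\gamma=0$ at a true parameter $\theta^0\in\mathbb R^S$ that minimizes $Ef_0$ over $\mathbb R^p$. If $\gamma\le1$ and $\gamma|\theta^0|\to0$, strong convexity gives
$$|\theta^*-\theta^0|\le K\gamma|\theta^0|,\qquad\kappa\le K^2\gamma|\theta^0|,$$
and the conditions persist with other constants. Hence, when $\gamma|\theta^0|=o(n^{-1/2})$, one may ignore $\kappa$ and centre the normal limit below at $\theta^0$.

### 3.2. Theoretical properties.

**3.1. Theorem.** *Assume $(C_1)$–$(C_3)$ and fix any $r_1>0$. With probability tending to one, the following hold.*

*(a) The set $\mathcal O$ is nonempty and its elements have the signs of $\theta^*$. Moreover, $\sup_{\hat\theta\in\mathcal O}\|\hat\theta-\theta^*\|_\infty=O_p(\lambda_0)$.*

*(b) The stationary points in $B(r_1)$ are exactly the elements of $\mathcal O$. So are the minimizers of $Q_n$ over $B(r_1)$.*

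*(c) If $s\lambda^2\to0$, the LLA started at zero reaches $\mathcal O$ in $O(\log 2s)$ steps. If also $f_0\ge0$ and $F(\theta^*)=O(1)$, then $\mathcal O$ is the set of minimizers of $Q_n$ over all of $\mathbb R^p$.*

The next theorem gives the distribution of these solutions. Let $H=\nabla^2F(\theta^*)$, with $S\times S$ block $H_S$.

**3.2. Theorem.** *Assume $(C_1)$ and $(C_2)$ for the restriction of $f$ to $\mathbb R^S$, and let $\ell\omega\to0$. For deterministic unit vectors $\alpha\in\mathbb R^S$, uniformly over $\hat\theta\in\mathcal O$,*
$$\alpha^T(\hat\theta-\theta^*)=-\frac1n\sum_{i=1}^n\alpha^TH_S^{-1}g_S(\theta^*,Z_i)+O_p\Big\{\ell\omega+\Big(\frac{s\ell}n\Big)^{\zeta/2}\sqrt{\frac\ell n}\Big\}.\tag{3.1}$$
*If $s\ell^3\le n^\zeta$ and $v_n^2=\operatorname{Var}\{\alpha^TH_S^{-1}g_S(\theta^*,Z)\}$ is bounded away from zero, then $\sqrt n\,\alpha^T(\hat\theta-\theta^*)/v_n\to N(0,1)$ in distribution.*

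The next theorem shows that the penalty level and the sparsity bound are sharp up to logarithms. Recall $\lambda_*$ from the abstract, and note that $\lambda_*\le\lambda_0-\kappa\le\ell^2\lambda_*$.

**3.3. Theorem.** *Let $q>2$ and $\gamma\in[0,1]$. In each case below there are models with the stated property that satisfy $(C_1)$ and $(C_2)$, with $K,r$ depending only on $q$, $\kappa=0$, and $\theta_j^*=1$ on $S$.*

*(a) If $p\ge n$, $\lambda_*\to0$ and $\lambda=o(\lambda_*)$, then with probability tending to one the oracle ridge estimator is not stationary.*

*(b) If $s\le n$ and $s/n^\zeta\to\infty$, then $\sqrt n|\hat\theta_j-\theta_j^*|\to\infty$ in probability for a coordinate of the oracle ridge estimator whose $v_n$ is bounded away from zero and infinity.*

For example, let $s\asymp n^c$, $p\asymp n^k$ with $k>1$, and $\lambda=n^{-\beta}$ with $\beta>0$. Suppose that $\kappa=0$, that the signal dominates $\lambda$, and that
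$$\beta_*=\min\Big\{\frac12,\ (1-c)\Big(1-\frac1q\Big),\ 1-\frac{k+1}q\Big\}>0.$$
Then the conclusions of Theorem 3.1(a) and (b) hold throughout the class when $\beta<\beta_*$, and (b) can fail when $\beta>\beta_*$.

The dimension term of $(C_3)$ asks for $p=o(n^{q-1}\lambda^q/\ell^q)$. The corresponding requirement in [6] is $p=o(n^{q/2}\lambda^q)$.

## 4. Examples

We check the conditions at $\gamma=0$. Section 3.1 then allows a ridge term.

### 4.1. Huber and quantile regression.

Let $y=x^T\theta^0+e$, with $e$ independent of $x$, and let $f_0=h(y-x^T\theta)-h(e)$ for a fixed convex Lipschitz function $h$. Suppose that $m(t)=E\{h(e-t)-h(e)\}$ does not change with $n$, that $m'(0)=0<m''(0)$, and that $m''$ is Lipschitz. For the Huber and check losses, the last property holds when $e$ has a Lipschitz density.

Assume that $Exx^T\succeq cI$ and that $E|u^Tx|^q\le C$ for all unit $u$, with $q\ge3$. Then $\nabla^2F(\theta)=E[m''\{x^T(\theta-\theta^0)\}xx^T]$, and Hölder's inequality gives $(C_1)$ for small $r$. Condition $(C_2)$ is immediate. The errors need no moments.

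### 4.2. Support vector machines.

Let $y=\pm1$, $yx\sim N(\mu,\Sigma)$ and $f_0=(1-yx^T\theta)_+$. Suppose that $|\mu|$ and the eigenvalues of $\Sigma$ are bounded away from zero and infinity, and that $\Sigma^{-1}\mu$ has support $S$. For fixed $\theta^T\mu$ the risk increases with $\theta^T\Sigma\theta$. So $\theta^0$ is a multiple of $\Sigma^{-1}\mu$, and minimizing along this ray gives $|\theta^0|\asymp1$.

The Hessian is the density of $yx^T\theta$ at $1$, multiplied by $E(xx^T\mid yx^T\theta=1)$. The conditional covariance of $yx$ degenerates only along $\theta$, while its conditional mean has inner product $1$ with $\theta$. The Gaussian conditioning formulas therefore give $(C_1)$. Condition $(C_2)$ holds for every $q$.

Now let $p$ grow polynomially, $s\le n^{1/2-\varepsilon}$ for some $\varepsilon>0$, $\gamma=o(n^{-1/2})$, and
$$\sqrt{\log n/n}\ll\lambda\ll\min_{j\in S}|\theta_j^0|.$$
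Then $s\lambda^2\to0$. Taking $q$ large, the global SCAD-Ridge minimizer over $\mathbb R^p$ is an oracle estimator with probability tending to one, and its nondegenerate contrasts are asymptotically normal.

## 5. Conclusion and discussion

For a convex loss, the derivative and sample Hessian conditions of [6] can be replaced by regularity of the population risk and moments of the score. The cost of fitting the relevant coefficients is then $(s/n)^{1-1/q}$, up to logarithms. This is the order of the largest contribution that $s$ observations can make to an average with $q$ bounded moments.

The logarithmic factors have not been optimized, and exponentially large $p$ is not covered. Sharpness refers to the whole class $(C_1)$–$(C_2)$. The loss that attains the sparsity term is not a log-likelihood, and its score has small variance in the nuisance directions. Better exponents for correctly specified likelihoods are therefore not excluded.

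## Appendix A

Throughout, $(C_1)$ and $(C_2)$ hold, $\lambda_0\to0$ and $n$ is large. In particular $p\le n^{q-1}$. Constants $c,C$ depend only on $K,r,q,a$, and "whp" means with probability tending to one. The symbols $P$ and $P_n$ denote population and sample averages over $z$ alone, and we often omit the argument $z$. Put
$$d=s\ell,\qquad \tau=(n/d)^{1/q}\to\infty.$$
Then $\omega=\tau d/n=\tau^{1-q}$ and $1/n\le\omega\le\sqrt{d/n}$.

Call a function $Y(z)$ *tame* if $|Y|\le U+V$ with $U,V\ge0$, $\|U\|_{L^q}\le C$ and $\|V\|_{L^2}\le Cn^{-q}$. Sums of boundedly many tame functions are tame. By Minkowski's inequality, so are root mean squares of any number of them. Since $|Y|\le2\max(U,V)$, a tame function satisfies $PY^2\le C$ and
$$P\big(|Y|^j1\{|Y|>t\}\big)\le Ct^{j-q}\qquad(j=0,1,2;\ 1\le t\le n).\tag{A.1}$$
For at most $2p$ tame functions,
$$E\max_j|(P_n-P)Y_j|\le C\lambda_0.\tag{A.2}$$
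To see this, truncate at $t=(np)^{1/q}$. Bernstein's inequality bounds the truncated part by $C(\sqrt{\ell/n}+t\ell/n)$, and (A.1) bounds the rest by $Cpt^{1-q}=Ct/n$.

As a device in the proof we use the Moreau envelope
$$\tilde f(\theta,z)=\min_y\{f(y,z)+L|y-\theta|^2/2\},$$
where $L$ is a sufficiently large fixed power of $n$. Write $\tilde g=\nabla\tilde f$ and $\tilde F_n=P_n\tilde f$. The function $\tilde f$ is convex, $\tilde g$ is $L$-Lipschitz, and $|\tilde g(\theta)|\le|g(\theta)|$; see [2]. For any subgradient $g'$ of $f$ at $\theta$, the definition gives
$$f(\theta)+g'^T(y-\theta)-|g'|^2/(2L)\le\tilde f(y)\le f(y)\quad\text{for all }y.\tag{A.3}$$

**Lemma 1.** *For $\theta\in B(3r)$ and unit $u$, the function $u^T\tilde g(\theta)$ is tame and $P|u^T\{\tilde g(\theta)-g(\theta)\}|\le Cn^{-2}$.*

*Proof.* Let $t=n^{-2}$ and $W=|g(\theta)|^2/(2Lt)$. Convexity and (A.3) give
$$u^Tg(\theta-tu)-W\le u^T\tilde g(\theta)\le u^Tg(\theta+tu)+W.$$
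Also, $u^Tg(\theta)$ lies between $u^Tg(\theta-tu)$ and $u^Tg(\theta+tu)$. Since $Pg=\nabla F$, the mean absolute difference is at most $2Kt+K^2p/(Lt)\le Cn^{-2}$.

For tameness take
$$U=1+|u^Tg(\theta+tu)|+|u^Tg(\theta-tu)|,\qquad V=|g(\theta)|1\{W>1\}.$$
Then $PV^2\le K^qp^{q/2}(2Lt)^{1-q/2}\le n^{-2q}$. □

Define $D(\theta,v)=\tilde f(\theta+v)-\tilde f(\theta)-\tilde g(\theta)^Tv$. It is convex in $v$ and lies between $0$ and $\{\tilde g(\theta+v)-\tilde g(\theta)\}^Tv$. For $\theta,\theta+v\in B(3r)$, Lemma 1 and $(C_1)$ show that $D(\theta,v)/|v|$ is tame and
$$|v|^2/(2K)-Cn^{-2}\le PD(\theta,v)\le K|v|^2/2+Cn^{-2}.\tag{A.4}$$

The tangent inequality for the nonnegative function $D(\theta,\cdot)$ at $\theta'-\theta$ gives, for $t>0$ and unit $u$,
$$t|u^T\{\tilde g(\theta')-\tilde g(\theta)\}|\le D(\theta,tu)+D(\theta,-tu)+\{\tilde g(\theta')-\tilde g(\theta)\}^T(\theta'-\theta).\tag{A.5}$$
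This has two consequences. First, if $\theta,\theta'\in B(r)$, $|\theta-\theta'|\le\rho$ and $1/n\le\rho\le r$, the choice $t=\rho$ gives
$$P|u^T\{\tilde g(\theta')-\tilde g(\theta)\}|\le C\rho.\tag{A.6}$$
Second, put $\Delta(\theta)=\tilde g(\theta)-\tilde g(\theta^*)$ and
$$R(\theta)=\frac{\Delta(\theta)^T(\theta-\theta^*)}r\ge0,\qquad M_u=|u^T\tilde g(\theta^*)|+\frac{D(\theta^*,ru)+D(\theta^*,-ru)}r.$$
The function $M_u$ is tame and does not depend on $\theta$. The choice $t=r$ gives, for every $\theta$,
$$\max\{|u^T\Delta(\theta)|,\ |u^T\tilde g(\theta)|\}\le M_u+R(\theta).\tag{A.7}$$

**Lemma 2.** *There are constants $c_1,K_1>0$ such that whp, for all $\theta\in B(r)\cap\mathbb R^S$ and all $v\in\mathbb R^p$ with $|v|\ge K_1\omega$,*
$$P_nD(\theta,v)\ge c_1|v|\min(|v|,r)-K_1\lambda_0\|v_{S^c}\|_1.$$

*Proof.* Let $\varepsilon\in(0,1/2)$ be a small constant, on which $C$ does not depend. Fix $\rho=2^{-j}r\ge\omega/\varepsilon$, with $j\ge0$ an integer. Let $\mathcal V$ consist of the pairs $(\theta,y)$ such that $\theta\in B(r)\cap\mathbb R^S$, $\rho/2\le|y|\le\rho$, and $y$ has at most $\varepsilon^2\rho^2/\lambda_0^2$ nonzero entries outside $S$. Let
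$$\mathcal W=\{w:\ |w|\le\varepsilon\rho,\ \lambda_0\|w\|_1\le\varepsilon^2\rho^2\}.$$
If $|v|=\rho$ and $\lambda_0\|v_{S^c}\|_1\le\varepsilon^2\rho^2$, then $v=y+w$ with $(\theta,y)\in\mathcal V$ and $w\in\mathcal W$. Indeed, let $w$ collect the entries outside $S$ of size at most $\lambda_0$.

Fix $(\theta,y)\in\mathcal V$, put $t=(\varepsilon\rho)^{-1/(q-1)}$, and define
$$Y_w=D(\theta,y)+\{\tilde g(\theta+y)-\tilde g(\theta)\}^Tw,\qquad \bar Y_w=\min\{(Y_w)_+,\rho t\}.$$
By convexity $\bar Y_w\le D(\theta,y+w)$. Since $Y_w/\rho$ is tame, (A.1) and (A.4) give
$$P\bar Y_w\ge\rho^2/(8K)-C\varepsilon\rho^2,\qquad P\bar Y_w^2\le Ct\rho^3.$$

The function $\bar Y_w$ is 1-Lipschitz in the term that is linear in $w$. So symmetrization, the contraction principle [3, Ch. 11] and (A.2) give
$$E\sup_{w\in\mathcal W}(P-P_n)\bar Y_w\le C\lambda_0\sup_{w\in\mathcal W}\|w\|_1\le C\varepsilon^2\rho^2.$$
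Bousquet's inequality [3, Ch. 12] states that, for functions with values in $[0,b]$ and variance at most $\sigma^2$, such a supremum exceeds twice its mean by more than $C(\sigma\sqrt{x/n}+bx/n)$ with probability at most $e^{-x}$.

Apply it at each point of a net of $\mathcal V$ of mesh $1/(Ln^3)$. Moving to the net changes $\bar Y_w$ by at most $Cn^{-3}$. Since $\lambda_0^2\ge\ell/n$, the logarithm of the size of the net is at most
$$C(d+\ell\varepsilon^2\rho^2/\lambda_0^2)\le C(d+n\varepsilon^2\rho^2)\le Cn(\varepsilon\rho)^{q/(q-1)}=Cn\varepsilon\rho/t.$$
Take $x$ to be this last bound plus $d$. With probability at least $1-1/n$, all the deviations are at most $C\sqrt\varepsilon\rho^2$.

Now fix $\varepsilon$ small. Whp, for all $O(\ell)$ values of $\rho$ and all $|v|=\rho$,
$$P_nD(\theta,v)\ge(16K)^{-1}\big(\rho^2-\varepsilon^{-2}\lambda_0\|v_{S^c}\|_1\big),$$
the inequality being trivial when the right side is negative. For general $|v|\ge2\omega/\varepsilon$, take the largest such $\rho\le|v|$ and use $D(\theta,v)\ge(|v|/\rho)D(\theta,\rho v/|v|)$. □

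We now construct the chain. Let $\rho_k=2^k\omega$, and let $m=O(\ell)$ be the first index with $\rho_m\ge\sqrt{d/n}$. For $0\le k\le m$ take Gaussian vectors in $\mathbb R^S$, independent of each other and of the data:
$$b_k\sim N(0,\sigma_k^2I),\qquad\sigma_k=n\rho_k/\sqrt d.$$
Let $\varphi_k$ be the density of $b_k$. Gaussian concentration gives $\Pr(|b_k|>3n\rho_k)\le e^{-2d}\le n^{-2}$. Put
$$G(\theta)=\sum_i\tilde g_S(\theta,Z_i),\qquad\Theta=B\big(K_2\sqrt{d/n}\big)\cap\mathbb R^S,\qquad K_2=\max(1,K_1,8/c_1).$$
Let $T_k$ be the solution in $\Theta$ of $G(T_k)=b_k$, if there is one. Set $T_{m+1}=\theta^*$.

For almost every $\theta\in\mathbb R^S$, the Jacobian $A_i(\theta)$ of $\tilde g_S(\cdot,Z_i)$ on $\mathbb R^S$ exists and is symmetric positive semidefinite. Set it to zero elsewhere, and let $A=\sum_iA_i$. The area formula for the Lipschitz map $G$ [8, Section 3.3] states that, for measurable $\Phi\ge0$,
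$$\int_\Theta\Phi\det A\,d\theta=\int\sum_{\theta\in\Theta:\,G(\theta)=b}\Phi(\theta)\,db.$$
With $\Phi=1$, it shows that almost every fibre of $G$ in $\Theta$ is finite. The fibres are convex, so $T_k$ is almost surely unique. The formula also shows that, given the data, $T_k$ has the sub-probability density
$$\varphi_k\{G(\theta)\}\det A(\theta),\qquad\theta\in\Theta.\tag{A.8}$$

Since $\nabla_SF(\theta^*)=0$, we have $E|G(\theta^*)|^2\le Cns$. Also $r\sum_iR(T_k,Z_i)=\{b_k-G(\theta^*)\}^T(T_k-\theta^*)$. Hence
$$E\Big[1\{T_k\text{ exists}\}\sum_iR(T_k,Z_i)\Big]\le C\sqrt{nd}\sqrt{d/n}=Cd.\tag{A.9}$$

**Lemma 3.** *Whp, all the $T_k$ exist, $\mathcal O$ is nonempty, and every $\hat\theta\in\mathcal O$ has the following properties. First, $|T_k-\hat\theta|\le C\rho_k$ for $0\le k\le m+1$. Second, there is $\xi\in\partial F_n(\hat\theta)$ with $\xi_S=0$ and*
$$\tilde F_n(y)\ge F_n(\hat\theta)+\xi^Ty-n^{-2}\quad\text{for all }y.\tag{A.10}$$

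*Proof.* Whp, Lemma 2 applies, $|G(\theta^*)|\le\sqrt{nd}$, $|b_k|\le3n\rho_k\le6\sqrt{nd}$ for all $k\le m$, and $(F_n-\tilde F_n)(\theta^*)\le n^{-2}$. For $v\in\mathbb R^S$ with $\theta^*+v\notin\Theta$, we then have
$$\tilde F_n(\theta^*+v)-\tilde F_n(\theta^*)\ge7|v|\sqrt{d/n}.$$
Thus both $\tilde F_n(\theta)-b_k^T\theta/n$ and $F_n\ge\tilde F_n$ attain their minima over $\mathbb R^S$, and only in $\Theta$. This proves existence.

By optimality and the subdifferential sum rule, there are $g_i\in\partial f(\hat\theta,Z_i)$ whose average $\xi$ has $\xi_S=0$. Put $g_i^*=g(\theta^*,Z_i)$. The numbers $(g_i-g_i^*)^T(\hat\theta-\theta^*)$ are nonnegative, and their sum is at most $r\sum_i|g_i^*|$.

Inequality (A.5) holds equally for $f$ and its subgradients. Use it with $\theta=\theta^*$, $\theta'=\hat\theta$, $t=r$ and each coordinate vector. It bounds $\max_i|g_i|$ by a variable that does not depend on $\hat\theta$ and has mean at most $Cnp^2$. So $\max_i|g_i|\le n^2p^2$ whp, and (A.3) gives (A.10) for $L\ge n^6p^4$.

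Finally, let $k\le m$ and $v=\hat\theta-T_k$. By (A.3) and (A.10),
$$P_nD(T_k,v)=\tilde F_n(\hat\theta)-\tilde F_n(T_k)-b_k^Tv/n\le n^{-2}+3\rho_k|v|.$$
Lemma 2 gives $|v|\le C\rho_k$. The case $k=m+1$ follows from $\hat\theta\in\Theta$. □

The next lemma is the central step. The variable $\Gamma_k$ does not depend on $\psi$, so a union bound over many functions is possible despite the heavy tails.

**Lemma 4.** *For each $0\le k\le m$ there is a random variable $\Gamma_k\ge0$, with $E\Gamma_k\le C$, that has the following property. Let $\psi(\theta,\theta',z)$ be deterministic and measurable. Suppose that, uniformly over $\Theta^2$, it is tame, $|\psi|\le2\tau$ and $P|\psi|\le C\rho_k$. Then, outside an event of probability at most $2n^{-q}$, whenever $T_k$ and $T_{k+1}$ exist,*
$$|(P_n-P)\psi(T_k,T_{k+1},\cdot)|\le C\big\{\omega(1+\Gamma_k)+\rho_k^\zeta\sqrt{\ell/n}\big\}.$$

*Proof.* Let $\mathcal E$ be the event that both points exist. Put $\vartheta=(T_k,T_{k+1})$ on $\mathcal E$, and give $\vartheta$ a dummy value elsewhere. The index $j$ ranges over $\{k,k+1\}$, with $m+1$ omitted. Given the data, the points $T_j$ are independent, so their joint density is the product of the densities (A.8).

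Write $G_{-i}$ and $A_{-i}$ for the sums without observation $i$, and $Z_{-i}$ for the remaining data. Put
$$X_{ij}(z)=\frac{|G_{-i}(T_j)^T\tilde g_S(T_j,z)|}{\sigma_j^2}+\frac{|\tilde g_S(T_j,z)|}{\sigma_j}.$$
Call $i$ *good for $j$* if $|G_{-i}(T_j)|\le4\sigma_j\sqrt d$ and $X_{ij}(Z_i)\le1$. On $\mathcal E$ define
$$\chi_i=\prod_j1\{i\text{ is good for }j\}\frac{\det A_{-i}(T_j)}{\det A(T_j)}\in[0,1].$$
The denominators are almost surely positive by (A.8).

*Step 1: few observations are influential.* We show that
$$E\Big[1_{\mathcal E}\sum_i(1-\chi_i)\Big]\le Cd.\tag{A.11}$$
The eigenvalues of $A^{-1/2}A_iA^{-1/2}$ lie in $[0,1]$. Therefore
$$\sum_i\Big(1-\frac{\det A_{-i}}{\det A}\Big)\le\sum_i\operatorname{tr}(A^{-1}A_i)=s.$$

It remains to count the indices that are not good. The event $|b_j|>3\sigma_j\sqrt d$ contributes at most $1/n$ to the expected count. Off this event, put $u=b_j/|b_j|$ and $h_i=\tilde g_S(T_j,Z_i)$, so that $G_{-i}(T_j)=b_j-h_i$. Index $i$ is good if $|h_i|\le\sigma_j/3$ and $|u^Th_i|\le\sigma_j/(9\sqrt d)$.

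Since $\sigma_j/\sqrt d\ge\tau$, (A.7) shows that every index that is not good satisfies
$$M_u(Z_i)+\bar M(Z_i)+R(T_j,Z_i)>\tau/9,\qquad\text{where }\bar M^2=s^{-1}\sum_{l\in S}M_{e_l}^2.$$
The direction $u$ is independent of the data. By (A.1) and (A.9), the expected number of such indices is at most $Cn\tau^{-q}+Cd/\tau\le Cd$. This proves (A.11).

*Step 2: the other observations nearly keep their distribution.* Multiply the joint density by $\chi_i$. The determinants then no longer involve $Z_i$. The result is a factor free of $Z_i$, multiplied by $w_i(Z_i)$, where
$$w_i(z)=\prod_j1\{X_{ij}(z)\le1\}\frac{\varphi_j\{G_{-i}(T_j)+\tilde g_S(T_j,z)\}}{\varphi_j\{G_{-i}(T_j)\}}.$$
Bayes' formula gives, on $\mathcal E$ and for bounded measurable $\phi$,
$$E\{\chi_i\phi(\vartheta,Z_i)\mid\vartheta,Z_{-i}\}=\alpha_iP(w_i\phi).\tag{A.12}$$
Here $\alpha_i\ge0$ depends only on $(\vartheta,Z_{-i})$, and vanishes unless $|G_{-i}(T_j)|\le4\sigma_j\sqrt d$ for each $j$.

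Fix $(\vartheta,Z_{-i})$ with $\alpha_i>0$. When $X_{ij}\le1$, the logarithm of the $j$th Gaussian ratio is at most $X_{ij}$ in absolute value. Thus $w_i\le e^2$ and $|w_i-1|\le C\sum_jX_{ij}$ for all $z$. By Lemma 1, this gives
$$|w_i-1|\le C\nu Y,\qquad \nu=\frac{\sqrt d}{\sigma_k}=\frac\omega{\tau\rho_k}\le\frac1\tau,$$
for a tame function $Y\ge0$. In particular $Pw_i\ge1/2$, and (A.12) with $\phi=1$ gives $\alpha_i\le2$.

Let $\bar\psi=\psi-P\psi$. Splitting according to whether $Y\le\tau$, we obtain
$$|P(w_i\bar\psi)|=|P\{(w_i-1)\bar\psi\}|\le C\nu\tau(\rho_k+\tau^{1-q})\le C\omega.\tag{A.13}$$
Splitting $|\psi|$ at $\rho_k^{-1/(q-1)}$ and using (A.1), we also obtain
$$P(w_i\bar\psi^2)\le e^2P\psi^2\le C\rho_k^{2\zeta}.\tag{A.14}$$

*Step 3: concentration.* Define
$$\mathcal F_i=\sigma(\vartheta,Z_1,\dots,Z_i),\qquad\beta_i=E\{1_{\mathcal E}(1-\chi_i)\mid\mathcal F_{i-1}\},\qquad\Gamma_k=\frac1d\sum_i\beta_i.$$
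Then $E\Gamma_k\le C$ by (A.11). The variable $y_i=1_{\mathcal E}\bar\psi(\vartheta,Z_i)$ is $\mathcal F_i$-measurable and bounded by $4\tau$. Since $\mathcal F_{i-1}\subset\sigma(\vartheta,Z_{-i})$, (A.12)–(A.14) give
$$|E(y_i\mid\mathcal F_{i-1})|\le C\omega+4\tau\beta_i,\qquad E(y_i^2\mid\mathcal F_{i-1})\le C\rho_k^{2\zeta}+16\tau^2\beta_i.$$
For $0<t\le1/(4\tau)$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ yields
$$E(e^{\pm ty_i}\mid\mathcal F_{i-1})\le\exp(Ct\omega+Ct^2\rho_k^{2\zeta}+8t\tau\beta_i).$$
Apply Markov's inequality to the two resulting supermartingales. With probability at least $1-2n^{-q}$,
$$\Big|\sum_iy_i\Big|\le Cn\omega+Cnt\rho_k^{2\zeta}+8\tau d\,\Gamma_k+q\ell/t.$$
Take $t=\min\{1/(4\tau),\rho_k^{-\zeta}\sqrt{\ell/n}\}$ and use $\tau\ell\le\tau d=n\omega$. □

**Lemma 5.** *Let $T=T_0$, and let $\mathcal U$ be a deterministic set of at most $2p$ unit vectors. Put*
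$$\epsilon_{\mathcal U}=\ell\omega+(d/n)^{\zeta/2}\sqrt{\ell/n}+E\max_{u\in\mathcal U}P_n(M_u-\tau)_+.$$
*Then, uniformly over the vectors $\xi$ of Lemma 3,*
$$\max_{u\in\mathcal U}\big|u^T\{\nabla\tilde F_n(T)-\nabla\tilde F_n(\theta^*)-H(T-\theta^*)\}\big|=O_p(\epsilon_{\mathcal U}),\tag{A.15}$$
$$\max_{u\in\mathcal U}\big[u^T\{\xi-\nabla\tilde F_n(T)\}\big]_+=O_p(\epsilon_{\mathcal U}).\tag{A.16}$$
*The last term of $\epsilon_{\mathcal U}$ is at most $C\lambda_0$, and at most $C\omega$ if $\mathcal U$ has one element.*

*Proof.* The final assertion follows from (A.1) and (A.2). We apply Lemma 4 to $O(p\ell)$ functions, so its exceptional events have total probability $O(\ell/n)$.

Let $\phi(\theta,z)$ be $u^T\Delta(\theta,z)$ clipped to $[-\tau,\tau]$. By Lemma 3, whp $|T_k-T_{k+1}|\le C\rho_k$ for every $k$. By (A.6), Lemma 4 applies to
$$\{\phi(\theta,z)-\phi(\theta',z)\}1\{|\theta-\theta'|\le C\rho_k\}.$$
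Summing over $k$ and using $\phi(\theta^*)=0$, we get
$$|(P_n-P)\phi(T)|\le C\omega\sum_{k=0}^m(1+\Gamma_k)+C(d/n)^{\zeta/2}\sqrt{\ell/n}.$$
The first term is $O_p(\ell\omega)$ and does not depend on $u$.

By (A.1), clipping changes the population mean by at most $C\omega$. By (A.7), it changes the sample mean by at most $P_n(M_u-\tau)_++P_nR(T)$, and $P_nR(T)=O_p(d/n)$ by (A.9). Finally, $|P\Delta(T)-H(T-\theta^*)|\le Cd/n$ by Lemma 1 and $(C_1)$. This proves (A.15).

For (A.16), put $y(\theta)=\theta^*+ru-\theta$ and $\Psi(\theta)=D(\theta,\omega y(\theta))/(2r\omega)$. On $\Theta$ this function is tame, and $P\Psi\le C\omega$ by (A.4). Convexity gives
$$2r\Psi(\theta)\le D(\theta,y(\theta))=D(\theta^*,ru)-D(\theta^*,\theta-\theta^*)-ru^T\Delta(\theta)+rR(\theta).$$
Hence $\Psi(\theta)\le M_u+R(\theta)$ by (A.7). Lemma 4, applied to $\min(\Psi,\tau)$ with $k=0$, now shows that $P_n\Psi(T)=O_p(\epsilon_{\mathcal U})$ uniformly over $\mathcal U$.

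By Lemma 3,
$$F_n(\hat\theta)\ge\tilde F_n(\hat\theta)\ge\tilde F_n(T)+b_0^T(\hat\theta-T)/n\ge\tilde F_n(T)-C\omega^2.$$
Since $\xi_S=0$, (A.10) therefore implies
$$\tilde F_n(T+\omega y(T))-\tilde F_n(T)\ge r\omega\,u^T\xi-C\omega^2.$$
The left side equals
$$r\omega\,u^T\nabla\tilde F_n(T)+\omega b_0^T(\theta^*-T)/n+2r\omega P_n\Psi(T),$$
and its middle term is $O(\omega^2)$. Dividing by $r\omega$ proves (A.16). □

## Appendix B. Proofs of the theorems

### Proof of Theorem 3.1

*Step 1: part (a).* Put $u_j=H_S^{-1}e_j$ for $j\in S$ and $u_j=e_j-H_S^{-1}H_{Sj}$ for $j\notin S$. Their norms are bounded away from zero and infinity. For $v\in\mathbb R^S$, the number $u_j^THv$ equals $v_j$ if $j\in S$, and zero otherwise.

We have $|u_j^T\nabla F(\theta^*)|\le\kappa$. So Lemma 1 and (A.2) give $\max_j|u_j^T\nabla\tilde F_n(\theta^*)|=O_p(\lambda_0)$. Also $|\nabla_S\tilde F_n(T)|\le3\omega$ whp. Apply (A.15) to the normalized $u_j$, and (A.16) to the vectors $\pm e_j$. This gives
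$$\|T-\theta^*\|_\infty+\|\nabla\tilde F_n(T)\|_\infty+\|\xi\|_\infty=O_p(\lambda_0),\tag{B.1}$$
uniformly over $\hat\theta\in\mathcal O$. Since $|T-\hat\theta|\le C\omega$, part (a) follows from $(C_3)$.

*Step 2: growth around the oracle.* There are constants $c_0,K_0>0$ and a variable $\Lambda=O_p(\lambda_0)$ such that whp, for all $\hat\theta\in\mathcal O$ and all $\delta$,
$$F_n(\hat\theta+\delta)-F_n(\hat\theta)\ge c_0|\delta|\min(|\delta|,r)1\{|\delta|\ge K_0\omega\}-\Lambda\|\delta_{S^c}\|_1.\tag{B.2}$$
For $|\delta|<K_0\omega$, this follows from the subgradient $\xi$ and (B.1).

Otherwise put $v=\hat\theta+\delta-T$. Then $v_{S^c}=\delta_{S^c}$, and $|v|\ge|\delta|/2$ for large $K_0$. By (A.3), (A.10), (B.1) and Lemma 2,
$$F_n(\hat\theta+\delta)\ge\tilde F_n(T+v)\ge F_n(\hat\theta)-n^{-2}-3\omega|v|+c_1|v|\min(|v|,r)-\Lambda\|\delta_{S^c}\|_1.$$
For large $K_0$, half of the curvature term absorbs $n^{-2}+3\omega|v|$. This proves (B.2).

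By $(C_3)$ there is a deterministic $\eta\to0$ such that whp
$$\Lambda\le\eta\lambda,\qquad K_0\omega\le\lambda,\qquad\min_{j\in S}|\hat\theta_j|\ge a\lambda+\lambda/\eta\quad\text{for all }\hat\theta\in\mathcal O.$$
We work on this event.

*Step 3: stationary points and the LLA.* Let $\theta=\hat\theta+\delta$ and $w_j=J_\lambda'(|\theta_j|)$. If $|\delta|\le\lambda$, the weights are $0$ on $S$ and $\lambda$ elsewhere. By (B.2), the minimizers of (2.2) are then exactly the elements of $\mathcal O$. In particular, these elements are stationary.

For general $\delta$, we have $w_j\le\eta|\delta_j|$ on $S$ and $\Lambda-w_j\le\eta|\delta_j|$ off $S$. Suppose that (2.2) is no larger at $\hat\theta+\delta'$ than at $\hat\theta$. Then (B.2) and the Cauchy–Schwarz inequality give
$$|\delta'|<K_0\omega\qquad\text{or}\qquad c_0\min(|\delta'|,r)\le\eta|\delta|.$$
So, when $|\delta|\le r_1+1$, the LLA step exists and satisfies $|\delta'|\le\max(\lambda,|\delta|/2)$. A stationary point in $B(r_1)$ therefore has $|\delta|\le\lambda$, and belongs to $\mathcal O$.

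From the starting point zero, all the weights equal $\lambda$. The same comparison gives $|\delta'|\le C\lambda\sqrt s$ when $s\lambda^2\to0$. After $O(\log2s)$ halvings the distance is at most $\lambda$, and the next iterate lies in $\mathcal O$.

*Step 4: minimizers.* Suppose that $Q_n(\hat\theta+\delta)\le Q_n(\hat\theta)$, and let $N=\#\{j:|\delta_j|>\lambda\}$. Consider, coordinate by coordinate, the change in the penalty together with the last term of (B.2). A coordinate with $|\delta_j|\le\lambda$ contributes a nonnegative amount. Any other contributes at least $-a\eta\lambda|\delta_j|$. Hence
$$|\delta|<K_0\omega\qquad\text{or}\qquad c_0\min(|\delta|,r)\le a\eta\lambda\sqrt N.\tag{B.3}$$

Since $\lambda\sqrt N\le|\delta|$, the first alternative must hold if $|\delta|\le r_1+1$. Within distance $\lambda$ of $\hat\theta$, the function $Q_n(\theta)$ equals $F_n(\theta)+\lambda\|\theta_{S^c}\|_1$ plus a constant. So $\hat\theta+\delta\in\mathcal O$ by Step 3. As $Q_n$ is constant on $\mathcal O$, part (b) follows.

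Under the last assumptions of (c), each coordinate outside $S$ counted by $N$ adds at least $\lambda^2$ to $Q_n$. Thus
$$\lambda^2N\le s\lambda^2+Q_n(\hat\theta)\le F_n(\theta^*)+(a+1)s\lambda^2=O_p(1).$$
Now (B.3) forces $|\delta|<r$ whp, and the preceding argument applies. □

### Proof of Theorem 3.2

Restrict the model to $\mathbb R^S$. Then $p=s$, $\kappa=0$ and $(ns)^{1/q}/n\le\omega$, so $\lambda_0\to0$ and Appendix A applies.

Use (A.15) with the single direction of $H_S^{-1}\alpha$. Whp, $|\nabla\tilde F_n(T)|\le3\omega$ and $|T-\hat\theta|\le C\omega$. Lemma 1 lets us replace $\tilde g(\theta^*)$ by $g(\theta^*)$ at a cost of $O_p(n^{-2})$. This gives (3.1).

If $s\ell^3\le n^\zeta$, then $\ell\omega\le\ell^{(2-q)/q}n^{-1/2}$, and both remainder terms are $o(n^{-1/2})$. Lyapunov's theorem applies to the leading term by $(C_2)$. □

### Proof of Theorem 3.3

Write $v=\theta-\theta^*$ and take $r=1/4$. Every model below has $F(\theta)=|v|^2$, so $(C_1)$ holds and $\kappa=0$. In each, $f-|\theta|^2/2$ is convex. Thus $f_0=f-\gamma|\theta|^2/2$ is an admissible loss, and the oracle estimator is unique. For (a), we choose the model at each $n$ according to the largest term of $\lambda_*$.

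*The first and third terms.* Let $f=|v|^2-V^Tv$, where $V_S=0$ and the other coordinates of $V$ are independent and symmetric, with bounded $q$th moments. Rosenthal's inequality gives $(C_2)$. The oracle estimator is $\theta^*$, and it is stationary only if $\|P_nV\|_\infty\le\lambda$. Note that $p-s\ge p/2\ge n/2$.

If the first term is largest, take $V_j\sim N(0,1)$. Then $\|P_nV\|_\infty\ge\sqrt{\ell/n}>\lambda$ whp.

If the third term is largest, put $b=2n\lambda+\sqrt n$. Let $V_j=\pm b$ with probability $b^{-q}/2$ each, and $V_j=0$ otherwise. Then $nb^{-q}\to0$ and $npb^{-q}\to\infty$. Whp some coordinate is nonzero in exactly one observation, so $\|P_nV\|_\infty\ge b/n>\lambda$.

*The second term, and part (b).* Single out one coordinate $w$ of $v$, outside $S$ for (a) and inside $S$ for (b). Let $t\in\mathbb R^k$ consist of the other coordinates of $v$ in $S$, so that $k=s$ or $k=s-1$. Put
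$$\pi=2^{-13}k/n,\qquad b=\pi^{-1/q},\qquad\mu=\pi b\asymp(s/n)^{1-1/q}.$$
In both cases $\sqrt n\mu\to\infty$ and $k\to\infty$. Take independent variables $W\sim\text{Bernoulli}(\pi)$, $U\sim\text{Uniform}[0,1]$, $X\sim N(0,I_k)$ and $Y\sim N(0,1)$. Define
$$h=bW(\mu U+w-X^Tt)_+,\qquad f=|v|^2+h-Eh-Yw.$$

We have $Eh=\mu E\Phi(w-X^Tt)$, where $\Phi(x)=E(x+\mu U)_+$ has a derivative that takes values in $[0,1]$ and is $1/\mu$-Lipschitz. It follows that $|v|^2/2-Eh$ is convex and that $|\nabla_tEh|\le\mu$. Condition $(C_2)$ holds because $\pi b^q=1$. The term $Yw$ makes $v_n\ge1/2$ for the coordinate $w$ in case (b).

Let $\mathcal I=\{i:W_i=1\}$. The following hold whp:

- $\#\mathcal I\le2\pi n=2^{-12}k$;
- $|P_nY|\le\mu/32$;
- the matrix with columns $X_i$, $i\in\mathcal I$, has smallest singular value at least $\sqrt k/2$.

For the last statement, a $k\times N$ standard Gaussian matrix has smallest singular value at least $\sqrt k-\sqrt N-x$ with probability at least $1-e^{-x^2/2}$; see [5].

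On this event, consider any point with $|w|\le\mu/16$ and any subgradient $\xi$ of $F_n$ there with $\xi_t=0$. There are $\alpha_i\in[0,1]$, positive only if $X_i^Tt\le\mu U_i+w$, such that
$$2t=y+\nabla_tEh,\qquad\xi_w=2w+\beta-\partial_wEh-P_nY,$$
where
$$y=\frac bn\sum_{i\in\mathcal I}\alpha_iX_i,\qquad\beta=\frac bn\sum_{i\in\mathcal I}\alpha_i\le2\mu.$$
Consequently
$$|y|^2-\mu|y|\le2y^Tt\le2\beta(\mu+w)\le8\mu^2.$$
This gives $|y|\le4\mu$ and $|t|\le3\mu$. The singular value bound and the Cauchy–Schwarz inequality give $|y|\ge32\beta$, so $\beta\le\mu/8$. On the other hand,
$$\partial_wEh=\mu\Pr(\mu U+w-X^Tt>0)\ge\frac{15}{32}\mu.$$
Therefore
$$\xi_w\le\frac\mu8+\frac\mu8-\frac{15\mu}{32}+\frac\mu{32}<-\frac\mu8.\tag{B.4}$$

In case (a), the oracle estimator has $w=0$ and $|t|\le3\mu\to0$, so its SCAD weights vanish on $S$. Stationarity would require a subgradient with $\xi_t=0$ and $|\xi_w|\le\lambda=o(\mu)$. This contradicts (B.4).

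In case (b), the oracle estimator has a subgradient with $\xi_t=0$ and $\xi_w=0$. By (B.4), it must satisfy $|w|>\mu/16$. Since $\sqrt n\mu\to\infty$, the proof is complete. □
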